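\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mypro}{Proposition}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{mydef}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\LL}{\mathcal L}
\newcommand{\G}{\mathcal G}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathcal A}
\newcommand{\DD}{\mathcal D}
\newcommand{\hh}{\mathfrak h}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\Wb}{\overline W}
\DeclareMathOperator{\Tr}{Tr}

\title{\bf Stochastic $H_\infty$ Control of Stable Regime Switching Systems under Partial Information: Low-Rate Asymptotics for the Timing of State Reports}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

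\noindent{\bf Abstract:}\quad We study how often, and when, the state should be reported to a partially informed $H_\infty$ controller. The plant is a linear It\^o system with Markovian regime switching. The controller observes the regime and one of two Brownian motions, while the disturbance observes the whole past. We consider time-invariant, mean-square stable plants on the infinite horizon. We assume that the bounded real Riccati equation has a regular solution at the uncontrolled gain, that the associated closed loop is irreducible, and that the control has a first-order effect. Let $\eps(\mu)$ be the largest reduction of the squared gain obtainable with reports at mean rate $\mu\downarrow0$. For deterministic report times, $\eps(\mu)\sim\kappa\mu^2$. For random times independent of the plant, $\eps(\mu)$ has exact order $\mu$. For times adapted to the observed noise and regime, $\eps(\mu)\sim\kappa\hh^2/\log^2(1/\mu)$ if $\hh>0$, and the order is $\mu$ if $\hh=0$. Here $\kappa$ is explicit and $\hh$ is a relative entropy rate. Thus, when $\hh>0$, watching signals that the disturbance cannot influence makes the required reports exponentially rarer. The converse bounds cover nonlinear controllers, and a sample-and-hold controller attains the stated asymptotics.

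\vspace{2mm}
\noindent{\bf Keywords:}\quad Stochastic $H_\infty$ control, partial information, Markovian regime switching, sampling schedule, Riccati equation, relative entropy

\section{Introduction}

The $H_\infty$ problem asks for a controller that keeps the gain from an unknown disturbance to a regulated output below a given level. Ba\c sar and Bernhard \cite{BB} present it as a zero-sum differential game. Hinrichsen and Pritchard \cite{HP} treated It\^o systems with multiplicative noise, Pan and Ba\c sar \cite{PB} treated Markovian jumps, and Dragan et al.\ \cite{DMS} cover systems with both. For a recent partially observed $H_2/H_\infty$ problem, see Xiao et al.\ \cite{XYM}.

Xiang and Shi \cite{XS} studied a finite-horizon version with asymmetric information. Their plant is driven by Brownian motions $W,\Wb$ and a Markov chain $\alpha$. The disturbance observes all three, and the controller observes only $W$ and $\alpha$. They construct an $H_\infty$ control from two Riccati equations. The first equation contains no control coefficient. It is the bounded real equation of the uncontrolled plant, so whenever it is solvable, the zero control meets the prescribed level as well. The underlying obstacle is that the disturbance can be multiplied by a sign drawn from $\Wb$, which the controller never learns. This suggests the following question.
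\begin{quote}
\emph{If the state is reported to this controller only rarely, how much attenuation do the reports buy, and does it help to time them by $W$ and $\alpha$?}
\end{quote}
One might expect that it does not help, since $W$ and $\alpha$ are exogenous and contain no trace of the disturbance.

The closest results on timing favor periodic sampling. For deterministic linear plants, Mirkin \cite{Mirkin} proved that uniform sampling is $H_\infty$ optimal among sampling patterns of a given density. Antunes and Hespanha \cite{AH1} showed in discrete time that the optimal gain of a periodically repeated schedule depends only on its longest gap. In \cite{AH2} they showed, under regularity assumptions, that event triggering cannot improve both the gain and the worst-case rate of periodic control. These results concern pathwise gains. Random observation times appear in Ad\`es et al.\ \cite{ACM} for stochastic optimal control, and in Aggarwal et al.\ \cite{ABM} for a game in which the opponent keeps its security strategy. For sampled systems with multiplicative noise, Briat \cite{Briat} and Cheng and Chen \cite{CC} studied stabilization. We know of no earlier result on the best mean-square gain over random or noise-adapted schedules of a given mean rate.

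We answer the question at low rates for time-invariant stable plants, under the regularity, irreducibility and nondegeneracy assumptions (H1)--(H3) below. To lower the squared gain by a small amount $\eps$, put $L=\sqrt{\kappa/\eps}$. By Theorem \ref{main}, the largest possible mean spacing between reports is
\[
\begin{array}{ll}
(1+o(1))L&\text{for deterministic schedules},\\
\text{of order }L^2&\text{for random schedules independent of the plant},\\
\exp\{(\hh+o(1))L\}&\text{for schedules adapted to $(W,\alpha)$, provided }\hh>0.
\end{array}
\]
The mechanism is as follows. A nearly worst-case disturbance needs a time of about $L$ to build up and wind down. Its energy is carried by atypical histories of $(W,\alpha)$, described by an energy-weighted law $\Q$. The controller requests a report only after a stretch of history that looks typical for $\Q$. Such stretches are exponentially rare, but no nearly worst-case disturbance can avoid them.

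Several ingredients come from other fields. The law $\Q$ is an analogue of Kusuoka's measure \cite{Kusuoka} and of the output law of a monitored quantum system \cite{KM}. The spectral lemma is of the type proved by Evans and H\o egh-Krohn \cite{EH}. The gap between typical growth and moment growth is classical (Arnold \cite{Arnold}). The relation $L\approx\log(1/\mu)/\hh$ parallels Lorden's formula for change detection \cite{Lorden}.

Under (H1)--(H3), our contributions are the following.

(1) For adapted schedules with $\hh>0$, we find the low-rate asymptotics with its sharp constant. The converse allows nonlinear controllers and reports that disclose the entire past. The matching controller uses only sampled states, $W$ and $\alpha$.

(2) We characterize the case $\hh=0$, and show that adapting to $(W,\alpha)$ then gains at most a constant factor over independent randomization.

(3) We show that Poisson sampling improves on every deterministic schedule by a factor of order $1/\mu$. For independent random schedules we determine the optimal order, but not the constant.

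Section 2 states the problem, and Section 3 constructs $\kappa$ and $\hh$. Section 4 proves the bounds. Section 5 works out an example, and Section 6 lists what remains open.

\section{Preliminaries and problem formulation}

Let $W,\Wb$ be one-dimensional Brownian motions, and let $\alpha$ be a Markov chain on $\mathcal S=\{1,\dots,D\}$ with generator $\Lambda=(\lambda_{jk})$, where $\lambda_{jk}>0$ for $j\ne k$. The three processes are independent. The initial regime is arbitrary, and $\E_j$ denotes expectation when $\alpha(0)=j$. For randomization, the designer may add a filtration $\mathbb B$ independent of $(W,\Wb,\alpha)$. Let $\mathbb G=\{\G_s\}$ be generated by $W,\alpha,\mathbb B$, and let $\mathbb F=\{\F_s\}$ be generated by $\mathbb G$ and $\Wb$, both with the usual augmentation.

We write $L^2_{\mathbb F}$ for the progressively measurable processes with $\|v\|^2:=\E\int_0^\infty|v|^2ds<\infty$. All matrices depend on the regime and are evaluated at $\alpha(s)$ along a trajectory. For symmetric $Y$, possibly indefinite, put $|\xi|_Y^2=\langle Y\xi,\xi\rangle$. The positive constants $c,K$ may change from line to line and depend only on the plant, unless a subscript indicates otherwise.

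Consider the homogeneous, time-invariant form of the system in \cite{XS}:
\begin{equation}\label{state}
\left\{\begin{aligned}
dx={}&(Ax+B_1u+B_2v)ds+(Cx+D_1u+D_2v)dW\\
&+(\bar Cx+\bar D_1u+\bar D_2v)d\Wb,\qquad x(0)=0,\\
z={}&Ex+E_1u+E_2v,\qquad J(u,v)=\|z\|^2 .
\end{aligned}\right.
\end{equation}
Here $x\in\mathbb R^n$ is the state, $u$ is the control and $v\in L^2_{\mathbb F}$ is the disturbance. Every nonnegative quadratic running cost has the form $|z|^2$. For $Y\in(\mathbb S^n)^D$, a family of symmetric matrices, define
\[
(\LL_0Y)(j)=\big(YA+A^\top Y+C^\top YC+\bar C^\top Y\bar C\big)(j)+\sum_k\lambda_{jk}Y(k).
\]
At a level $\gamma_*$, the stationary form of the first Riccati equation of \cite{XS} is
\begin{equation}\label{ric}
\left\{\begin{aligned}
&\LL_0\Pi+E^\top E+\Theta^\top M\Theta=0,\\
&M:=\gamma_*^2I-E_2^\top E_2-D_2^\top\Pi D_2-\bar D_2^\top\Pi\bar D_2>0,\\
&\Theta:=M^{-1}\big(B_2^\top\Pi+D_2^\top\Pi C+\bar D_2^\top\Pi\bar C+E_2^\top E\big).
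\end{aligned}\right.
\end{equation}
Put $A_*=A+B_2\Theta$, $C_*=C+D_2\Theta$ and $\bar C_*=\bar C+\bar D_2\Theta$. Let $\LL$ be defined as $\LL_0$ with these matrices, and set
\[
F=B_1^\top\Pi+D_1^\top\Pi C_*+\bar D_1^\top\Pi\bar C_*+E_1^\top(E+E_2\Theta).
\]
We make three assumptions.

\textbf{(H1)} The uncontrolled plant is mean-square exponentially stable, that is, $\LL_0$ is Hurwitz.

\textbf{(H2)} For some $\gamma_*>0$, equation (\ref{ric}) has a solution $\Pi$ such that the largest real part of an eigenvalue of $\LL$ is zero.

\textbf{(H3)} The only subspaces of $\mathbb C^n$ invariant under all $A_*(j),C_*(j),\bar C_*(j)$, $j\in\mathcal S$, are $\{0\}$ and $\mathbb C^n$. Moreover, $F(j)\ne0$ for some $j$.

\smallskip
By (H1) and the Burkholder--Davis--Gundy inequality, for every integer $T\geq1$,
\begin{equation}\label{stab}
\sum_{k=0}^{T-1}\E\sup_{[k,k+1]}|x|^2\le K\,\E\int_0^T(|u|^2+|v|^2)ds.
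\end{equation}
Throughout, $w:=v-\Theta x$. It\^o's formula and (\ref{ric}) give, for bounded stopping times $\vartheta$,
\begin{equation}\label{diss}
\E\int_0^\vartheta(\gamma_*^2|v|^2-|z|^2)ds=\E\int_0^\vartheta\DD\,ds+\E|x(\vartheta)|_\Pi^2,
\end{equation}
where
\[
\DD=|w|_M^2-2\langle u,Fx+R_{12}w\rangle-|u|_{R_{11}}^2,\qquad R_{1k}=E_1^\top E_k+D_1^\top\Pi D_k+\bar D_1^\top\Pi\bar D_k .
\]
If $u,v\in L^2_{\mathbb F}$, then (\ref{stab}) allows $\vartheta=\infty$, with the last term of (\ref{diss}) absent. In particular, $J(0,v)\le\gamma_*^2\|v\|^2$.

\begin{Remark}\rm
(i) Theorem \ref{upper} will show that $\gamma_*$ is exactly the uncontrolled gain. Conversely, above that gain the bounded real lemma \cite{DMS} provides a solution of (\ref{ric}) with $\LL$ Hurwitz. If $\Pi$ and $M^{-1}$ stay bounded as the level decreases to the gain, every limit point satisfies (H2). Indeed, if the limiting $\LL$ were Hurwitz, then $\|v\|\le K\|w\|$ for $u=0$, and (\ref{diss}) would give a smaller gain.

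(ii) Irreducibility is automatic for $n=1$. It excludes noise-free plants with one regime and $n\ge2$. Every irreducible triple $(A_*,C_*,\bar C_*)$ whose operator $\LL$ has spectral abscissa zero does occur. To see this, take $B_1=B_2=I$, no inputs in the diffusion, $A=A_*-rI$ and $|z|^2=|x|^2_{r^2I-r\LL I}+|u|^2$ with $r$ large. Then (H1)--(H3) hold with $\gamma_*=1$ and $\Pi=rI$.
\end{Remark}

\begin{mydef}
A schedule is a sequence $\tau=(\tau_k)$ of $\mathbb G$-stopping times, strictly increasing while finite and tending to infinity. Its rate is $\limsup_{T\to\infty}T^{-1}\E\#\{k:\tau_k\le T\}$. It is called blind if it is independent of $(W,\Wb,\alpha)$. The information $\G_s^\tau$ of the controller is generated by $\G_s$ and the events $\A\cap\{\tau_k\le s\}$ with $\A\in\F_{\tau_k}$, $k\geq1$.
\end{mydef}

\begin{mydef}
A strategy is a map $v\mapsto u[v]$ from $L^2_{\mathbb F}$ to $L^2_{\mathbb F}$ with two properties. First, $u[v]$ is adapted to $\{\G_s^\tau\}$. Second, for each deterministic $t$, the equality $v=v'$ on $[0,t]\times\Omega$ implies $u[v]=u[v']$ there. The level $\gamma(\tau)$ is the infimum of those $\gamma\geq0$ for which some strategy satisfies $J(u[v],v)\le\gamma^2\|v\|^2$ for all $v\in L^2_{\mathbb F}$.
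\end{mydef}

Strategies may be nonlinear, and they may use the conditional mean of the state as in \cite{XS}. The disturbance knows the design and the past of the randomization. The rate does not depend on $v$.

\textbf{Problem (RS).} Put $\eps(\tau)=\gamma_*^2-\gamma(\tau)^2\ge0$. Let $\eps_d(\mu)$, $\eps_b(\mu)$ and $\eps_a(\mu)$ be the suprema of $\eps(\tau)$ over the deterministic schedules, the blind schedules and all schedules of rate at most $\mu$, respectively. Find their behavior as $\mu\downarrow0$.

\section{The critical attenuation level}

When $u=0$, the state equation reads
\begin{equation}\label{crit}
dx=(A_*x+B_2w)ds+(C_*x+D_2w)dW+(\bar C_*x+\bar D_2w)d\Wb .
\end{equation}
We call (\ref{crit}) with $w=0$ the critical system, and denote its fundamental matrix by $\Phi(t)$. Thus $(e^{t\LL}Y)(j)=\E_j[\Phi(t)^\top Y(\alpha(t))\Phi(t)]$.

\begin{mylem}\label{PF}
Let (H1)--(H3) hold. There are positive definite $H,Z\in(\mathbb S^n)^D$ such that, with $[Y]:=\sum_j\Tr(Y(j)Z(j))$,
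\[
\LL H=0,\qquad[\LL Y]=0,\qquad[H]=1,\qquad \lim_{t\to\infty}e^{t\LL}Y=[Y]H
\]
for all $Y$. Each $Y$ determines a unique $Y^\sharp$ with $\LL Y^\sharp=[Y]H-Y$ and $[Y^\sharp]=0$.
\end{mylem}

\begin{proof}
If a matrix semigroup preserves a proper cone, then the spectral abscissa of its generator is an eigenvalue with an eigenvector in the cone \cite{SV}. Applied to $\LL$ and its adjoint, this gives nonzero $H,Z\ge0$ with $\LL H=0$ and $[\LL\,\cdot\,]=0$. If $H(j)\xi=0$, then
\[
0=\langle(\LL H)(j)\xi,\xi\rangle=|C_*(j)\xi|_{H(j)}^2+|\bar C_*(j)\xi|_{H(j)}^2+\sum_{k\ne j}\lambda_{jk}|\xi|_{H(k)}^2 .
\]
Hence $\ker H(j)$ is independent of $j$ and invariant under $C_*(j)$ and $\bar C_*(j)$. The equation $(\LL H)(j)\xi=0$ then gives $H(j)A_*(j)\xi=0$. By (H3), $H>0$. The transposed argument gives $Z>0$, and we normalize $[H]=1$. The semigroup is bounded because it preserves $\{-H\le Y\le H\}$.

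Extend $\LL$ to complex matrices and suppose that $\LL(HX)=\mathrm irHX$ with $r$ real and $X\ne0$. Expanding $\LL(X^*HX)-X^*\LL(HX)-\LL(X^*H)X+X^*(\LL H)X$, in which the two middle terms cancel, we obtain
\[
\begin{aligned}
\LL(X^*HX)(j)={}&\sum_{N=C_*,\bar C_*}\big((XN-NX)^*H(XN-NX)\big)(j)\\
&+\sum_{k\ne j}\lambda_{jk}(X(k)-X(j))^*H(k)(X(k)-X(j)).
\end{aligned}
\]
Applying $[\,\cdot\,]$ shows that every term on the right vanishes. So $X$ is independent of $j$ and commutes with $C_*$ and $\bar C_*$, and the eigenvalue equation becomes $XA_*-A_*X=\mathrm irX$. Therefore $\ker X$ is a common invariant subspace, and $X$ is invertible. Taking the trace of $XA_*X^{-1}-A_*=\mathrm irI$ gives $r=0$. By Schur's lemma, $X$ is scalar.

Since the semigroup is bounded, $0$ is thus an algebraically simple eigenvalue, and all other eigenvalues have negative real parts. The remaining assertions follow.
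\end{proof}

Put $\Gamma=B_2^\top H+D_2^\top HC_*+\bar D_2^\top H\bar C_*$, and define the first constant by
\begin{equation}\label{kappa}
\sigma^2=[\Gamma^\top M^{-1}\Gamma],\qquad\beta=[\Theta^\top\Theta],\qquad\kappa=\frac{\pi^2}{\sigma^2\beta}.
\end{equation}
Both $\sigma^2$ and $\beta$ are positive. Indeed,
\[
\LL_0H=-\Gamma^\top\Theta-\Theta^\top\Gamma+\Theta^\top(D_2^\top HD_2+\bar D_2^\top H\bar D_2)\Theta,
\]
so $\Gamma=0$ or $\Theta=0$ would give $\LL_0H\ge0$, contrary to (H1). We also write
\[
\Xi=\sigma^{-2}M^{-1}\Gamma,\qquad Y_1=\Gamma^\top\Xi,\qquad\text{so that }[Y_1]=1 .
\]
Along (\ref{crit}), It\^o's formula gives the following drifts, where $Y$ may be time dependent:
\begin{equation}\label{drift}
\begin{aligned}
\operatorname{drift}|x|_H^2&=2\langle\Gamma x,w\rangle+O(|w|^2),\\
\operatorname{drift}|x|_Y^2&=|x|^2_{\dot Y+\LL Y}+O\big(|Y|(|x||w|+|w|^2)\big).
\end{aligned}
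\end{equation}

We turn to the second constant. For $\Sigma\ge0$, the matrix $\Psi_t(\Sigma)=\E[\Phi(t)\Sigma\Phi(t)^\top|\G_\infty]$ solves
\begin{equation}\label{Psi}
d\Psi=(A_*\Psi+\Psi A_*^\top+C_*\Psi C_*^\top+\bar C_*\Psi\bar C_*^\top)ds+(C_*\Psi+\Psi C_*^\top)dW,\quad\Psi_0=\Sigma .
\end{equation}
The controller can compute it without any report. Set
\[
S(t)=\Tr\Psi_t(I),\qquad\rho(t)=\Tr\big(H(\alpha(t))\Psi_t(Z(\alpha(0)))\big).
\]
Then $\rho$ is a positive martingale and $cS\le\rho\le KS$. On the canonical path space of $(W,\alpha)$, we may therefore define a probability measure by
\[
\Q(\A)=\sum_j\E_j[\one_\A\rho(t)]\qquad\text{for events $\A$ determined by the path on $[0,t]$}.
\]

\begin{mypro}\label{entropy}
Let (H1)--(H3) hold.

(i) There is a constant $\hh\in[0,\infty)$ such that $k^{-1}\log S(k)\to\hh$ in $L^1(\Q)$ as the integer $k$ tends to infinity. It is the relative entropy rate of $\Q$ with respect to the law of $(W,\alpha)$.

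(ii) We have $\hh=0$ if and only if $\rho(t)=\rho(0)$ a.s.\ for all $t$ and all initial regimes. In that case $S\le K$.

(iii) We have $\hh>0$ if $\Tr(HC_*Z)(j)\ne0$ for some $j$, or if $(\Tr(HZ)(j))_{j\in\mathcal S}$ is not the invariant law of $\alpha$.
\end{mypro}

\begin{proof}
Let $\mathsf T_r(W,\alpha)=(W(r+\cdot)-W(r),\alpha(r+\cdot))$. For a bounded functional $f$ of the path on $[0,t]$, put $Y_f(j)=\E_j[f\Phi(t)^\top H(\alpha(t))\Phi(t)]$, so that $\E^\Q f=[Y_f]$. If $g$ is a bounded functional of the path on $[0,s]$, the Markov property gives
\[
\E^\Q[g\cdot f\circ\mathsf T_{s+r}]=\sum_j\E_j\Big[g\Tr\big((e^{r\LL}Y_f)(\alpha(s))\Psi_s(Z(j))\big)\Big].
\]
For $s=0$ and $g=1$ this equals $[Y_f]$. In general it tends to $\E^\Q f\,\E^\Q g$ as $r\to\infty$, by Lemma \ref{PF}. Hence $\Q$ is stationary and mixing.

Since $\Psi_k(I)\le S(k)I$, we have $S(k+l)\le S(k)\cdot S(l)\circ\mathsf T_k$. Also, $\log S(k)\in L^1(\Q)$, because $S(k)$ has all moments. Put $U_k=\rho(k)/\rho(0)$ and $e_k=\E^\Q\log U_k$. This is the relative entropy on $[0,k]$ of $\Q$ with respect to the law of $(W,\alpha)$ with the same initial distribution. So $e_k\ge0$, with equality only if $U_k=1$ a.s., and $|e_k-\E^\Q\log S(k)|\le K$.

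Kingman's theorem \cite{Kingman} states that an integrable subadditive cocycle $f_k$ over an ergodic transformation, with $\inf_k\E f_k/k>-\infty$, satisfies $f_k/k\to\inf_k\E f_k/k$ in $L^1$. This proves (i), with $\hh=\lim e_k/k$.

The Markov property gives $\E^\Q[U_k\,(U_l\circ\mathsf T_k)/U_{k+l}]=1$. By Jensen's inequality, $e_{k+l}\ge e_k+e_l$. Thus $\hh=\sup_ke_k/k$, and (ii) follows because $\rho$ is a martingale.

Finally, suppose that $\rho$ is constant in time. Its $dW$-coefficient is right-continuous and vanishes, which gives $\Tr(HC_*Z)(j)=0$ at time zero. Moreover, under $\Q$ the chain is then stationary with generator $\Lambda$ and initial law $(\Tr(HZ)(j))_j$. This proves (iii).
\end{proof}

The next lemma limits how quickly energy can concentrate on rare events of $\G_\infty$.

\begin{mylem}\label{moment}
Let (H1)--(H3) hold. For each $\delta>0$ there are $p>1$, $\omega_0>0$ and $K_\delta$ with the following property. Suppose that $x$ solves (\ref{crit}) on $[t_1,t_1+L]$, $L\ge1$, with $w=\omega(s)\Xi x$, where $\omega$ is deterministic and $|\omega|\le\omega_0$. Then
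\[
\Big\|\E\Big[\sup_{[t_1,t_1+L]}|x|^2\Big|\G_\infty\Big]\Big\|_{L^p}\le K_\delta L\,e^{(1-1/p)(\hh+\delta)L}\,\big\||x(t_1)|^2\big\|_{L^p}.
\]
\end{mylem}

\begin{proof}
Let $\Sigma\ge0$ satisfy $\Tr(H(j)\Sigma)=1$, and put $\rho_\Sigma=\Tr(H(\alpha(\ell))\Psi_\ell(\Sigma))$ for an integer $\ell$. Then $\E_j\rho_\Sigma=1$ and $\rho_\Sigma\le KS(\ell)$. With $X=(\log(KS(\ell))-\hh\ell)^+$, it follows that
\[
\E_j\rho_\Sigma^p\le e^{(p-1)\hh\ell}\,\E_j\big[\rho_\Sigma e^{(p-1)X}\big]\le e^{(p-1)\hh\ell}\big(1+K\E^\Q[e^{(p-1)X}-1]\big).
\]
By Proposition \ref{entropy}(i), we can fix $\ell$ with $K\E^\Q X<\delta\ell/2$. By dominated convergence, we can then fix $p>1$ such that the right side is at most $e^{(p-1)(\hh+\delta/2)\ell}$.

On an interval of length $\ell$, the fundamental matrix $\Phi^\omega$ of the perturbed system tends to $\Phi$ in $L^{2p}$, uniformly as $\omega_0\to0$. For small $\omega_0$, the perturbed system therefore satisfies the bound with $\delta$ in place of $\delta/2$, uniformly in $j$ and $\Sigma$.

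Put $r_k=\E[|x(t_1+k\ell)|_H^2|\G_\infty]$. Apply this bound conditionally on $\G_{t_1+k\ell}$ to the matrix $\E[xx^\top(t_1+k\ell)|\G_\infty]$, which is $\G_{t_1+k\ell}$-measurable. We obtain
\[
\E r_{k+1}^p\le e^{(p-1)(\hh+\delta)\ell}\,\E r_k^p .
\]
Given $\G_\infty$, the fundamental matrix on the $k$th interval is independent of the state at its start. Hence, on that interval, $\E[\sup|x|^2|\G_\infty]\le Kr_k\E[\sup|\Phi^\omega|^2|\G_\infty]$. The last factor has a bounded $p$th moment given $\G_{t_1+k\ell}$. Summing the $L^p$ norms over the intervals proves the lemma.
\end{proof}

\section{Optimal report schedules for Problem (RS)}

We first bound what any schedule can achieve, and then construct schedules that meet the bounds.

\begin{mylem}\label{hide}
Let (H1)--(H3) hold, let $\tau$ be a schedule, and fix $t\geq0$ and $T>t+1$. Let $\tau_+$ be the first report time strictly after $t$, and put $\vartheta=\tau_+\wedge T$. Suppose that $v^0\in L^2_{\mathbb F}$ vanishes on $[0,t+1]$ and depends only on $W$, $\alpha$ and the increments of $\Wb$ after $t+1$. Let $y$ be the state for the inputs $(0,v^0)$, and put $w=v^0-\Theta y$. Then
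\begin{equation}\label{key}
\eps(\tau)\,\E\int_0^\vartheta|v^0|^2ds\le\E\int_0^\vartheta|w|_M^2ds+\E|y(\vartheta)|_\Pi^2 .
\end{equation}
\end{mylem}

\begin{proof}
Take a strategy that attains a level $\gamma$. Since $J(u[0],0)=0$, subtracting $u[0]$ from the strategy does not change any output. So we may assume $u[0]=0$. Put
\[
\zeta=\operatorname{sign}(\Wb(t+1)-\Wb(t)),\qquad v=\zeta v^0\one_{[0,\vartheta)},\qquad u'=u[v]\one_{[0,\vartheta)} .
\]
The sign $\zeta$ is independent of the $\sigma$-field $\mathcal H$ generated by $\G_\infty$, $\F_t$ and the increments of $\Wb$ after $t+1$. By causality, $u'=0$ on $[0,t+1]$. On $\{s<\vartheta\}$, all reports received by time $s$ were made by time $t$, so $u'(s)$ is $\G_s\vee\F_t$-measurable.

Consequently $\vartheta$ and the outputs $z'$ and $z^0$ for the inputs $(u',0)$ and $(0,v^0)$ are $\mathcal H$-measurable. Before $\vartheta$, the actual output is $z'+\zeta z^0$. Thus
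\[
\gamma^2\,\E\int_0^\vartheta|v^0|^2ds\ge\E\int_0^\vartheta|z'+\zeta z^0|^2ds\ge\E\int_0^\vartheta|z^0|^2ds .
\]
Now apply (\ref{diss}) to $(0,v^0)$ and let $\gamma\downarrow\gamma(\tau)$.
\end{proof}

To start a test disturbance we use a \emph{kick}. This is a bounded deterministic input on a unit interval whose response from zero satisfies $\E_j|x(1)|^2>0$ for every $j$. A kick exists. Since $\Gamma\ne0$, there are $k$ and $\xi$ such that $B_2(k)\xi$, $D_2(k)\xi$, $\bar D_2(k)\xi$ are not all zero. Starting in regime $k$, the response to $v\equiv\xi$ is then nonzero with positive probability at some time $r<1$. The input $\xi\one_{[1-r,1]}$ is a kick, because the chain can be in $k$ at time $1-r$.

\begin{mylem}\label{test}
Let (H1)--(H3) hold. For $t\ge0$ and large $L$, there are $T\in(t+1,t+L)$ and $v^0$ as in Lemma \ref{hide} such that, uniformly in $t$ as $L\to\infty$,
\begin{equation}\label{testest}
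\E\int_0^T|v^0|^2ds\sim\frac{\beta L}2,\qquad\E\int_0^T|w|_M^2ds+\E|y(T)|_\Pi^2\sim\frac{\pi^2}{2\sigma^2L}.
\end{equation}
Moreover, for each $\delta>0$ there is $p>1$ such that, for large $L$ and all $\A\in\G_\infty$,
\begin{equation}\label{rare}
\E\Big[\one_\A\sup_{[0,T]}(|y|^2+|v^0|^2)\Big]\le K_\delta L\big(\PP(\A)e^{(\hh+\delta)L}\big)^{1-1/p}.
\end{equation}
\end{mylem}

\begin{proof}
Measure time from $t$. Put $a=L^{1/4}$, $\chi(s)=\sin(\pi s/L)$, $\omega=\dot\chi/\chi$ and $d(s)=\min(s,L-s)$. Then
\[
\chi\le\pi d/L,\qquad|\omega|\le1/d,\qquad|\dot\omega|\le K/d^2 .
\]
Write $m_Y=\E|y|_Y^2$ and $m=m_H$. On $[a-1,a]$ apply a kick, scaled so that $m(a)=\chi(a)^2$. On $[a,L-a]$ take $w=\omega\Xi y$. Elsewhere take $v^0=0$, and let $T$ be the instant $L-a$.

By (\ref{drift}), on $[a,L-a]$ we have
\begin{equation}\label{mom}
\dot m=2\omega m_{Y_1}+O(\omega^2m),\qquad\dot m_{Y^\sharp}=[Y]m-m_Y+O(|\omega|m)
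\end{equation}
for each fixed $Y$. Therefore $\tilde m:=m+2\omega m_{Y_1^\sharp}=(1+O(1/a))m$ satisfies $\dot{\tilde m}=(2\omega+O(d^{-2}))\tilde m$. Since $\int_a^{L-a}d^{-2}ds\le2/a$, we conclude that
\[
m=(1+O(1/a))\chi^2\qquad\text{on }[a,L-a].
\]
Multiply the second equation of (\ref{mom}) by $1$ and by $\omega^2$, and integrate by parts over $[a,L-a]$. This gives
\[
\int(m_Y-[Y]m)ds=O(1),\qquad\int\omega^2(m_Y-[Y]m)ds=O(L^{-2}\log L).
\]
On this interval, $|v^0|^2=|\Theta y|^2+O(|\omega||y|^2)$ and $|w|_M^2=\sigma^{-2}\omega^2|y|_{Y_1}^2$. Also,
\[
\int\chi^2ds\sim\frac L2,\qquad\int|\omega|\chi^2ds=O(1),\qquad\int\omega^2\chi^2ds\sim\frac{\pi^2}{2L}.
\]
The kick and the terminal term contribute $O(a^2/L^2)=o(1/L)$. This proves (\ref{testest}).

The scaled kick is bounded uniformly in $L$, and afterwards $|v^0|\le K|y|$ and $|\omega|\le1/a$. Hence (\ref{rare}) follows from Lemma \ref{moment} and H\"older's inequality.
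\end{proof}

\begin{mythm}\label{upper}
Let (H1)--(H3) hold. Without reports, the optimal level is $\gamma_*$. As $\mu\downarrow0$,
\[
\eps_d(\mu)\le(\kappa+o(1))\mu^2,\qquad\eps_b(\mu)\le K\mu,\qquad\eps_a(\mu)\le\frac{\kappa\hh^2+o(1)}{\log^2(1/\mu)} .
\]
If $\hh=0$, then also $\eps_a(\mu)\le K\mu$.
\end{mythm}

\begin{proof}
Let $\tau$ have rate at most $\mu$, and let $\delta\in(0,1)$. All estimates below are uniform in $\tau$.

If $\tau$ is deterministic and $L=(1-\delta)/\mu$, then some interval $(t,t+L]$ contains no report. Lemmas \ref{hide} and \ref{test} apply with $\vartheta=T$ and give
\begin{equation}\label{kL}
\eps(\tau)\le(\kappa+o(1))/L^2 .
\end{equation}
This proves the bound on $\eps_d$. Without reports, $L$ is arbitrary, so $\eps(\tau)=0$.

For a general schedule and any $L$, there is a $t$ such that the expected number of reports in $(t,t+L]$ is at most $2\mu L$. Then $\A=\{\tau_+\le t+L\}\in\G_\infty$ satisfies $\PP(\A)\le2\mu L$. Choose $L=\log(1/\mu)/(\hh+2\delta)$. The right side of (\ref{rare}) is then exponentially small in $L$. Since $\vartheta=T$ outside $\A$, replacing $\vartheta$ by $T$ changes both sides of (\ref{key}) by exponentially small amounts. So (\ref{kL}) holds again, and letting $\delta\downarrow0$ gives the bound on $\eps_a$.

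Finally, suppose that $\tau$ is blind or that $\hh=0$. Take $L=c_0/\mu$ with $c_0<1/2$ to be fixed, and choose $t$ and $\A$ as above. Let $v^0$ be a kick on $[t+1,t+2]$, followed by $v^0=\Theta y$ until $T=t+L$. After the kick, $w=0$ and $|y|_H^2$ is a martingale. Hence the right side of (\ref{key}) is at most $K$. By Lemma \ref{PF}, $\E\int_{t+2}^T|\Theta y|^2ds\ge cL$ for large $L$.

For $s\in[t+2,T]$ we claim that $\E[\one_\A|y(s)|^2]\le K\PP(\A)^{1/2}$. If $\tau$ is blind, this follows from independence. If $\hh=0$, Proposition \ref{entropy}(ii) gives $\E[|y(s)|^2|\G_\infty\vee\F_{t+2}]\le K|y(t+2)|^2$, and the Cauchy--Schwarz inequality applies. Thus
\[
\E\int_0^\vartheta|v^0|^2ds\ge(c-K\sqrt{c_0})L .
\]
Fixing $c_0$ small, we obtain $\eps(\tau)\le K\mu$ from (\ref{key}).
\end{proof}

All our controllers use one operation, with two fixed parameters $t_0\ge1$ and $\eta\in(0,1)$. An \emph{intervention} starting at a $\mathbb G$-stopping time $\theta$ occupies $[\theta,\theta')$, where $\theta'=\theta+t_0+\eta$. The controller applies $u=0$ until $\theta+t_0$, takes one report at that time, and holds
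\begin{equation}\label{hold}
u=-\eta\,F(\alpha(\theta+t_0))\,x(\theta+t_0)\qquad\text{on }[\theta+t_0,\theta').
\end{equation}
Interventions do not overlap, and $u=0$ outside them. Below, expectations involving a stopping time $\theta$ are taken on $\{\theta<\infty\}$.

\begin{mylem}\label{interv}
Let (H1)--(H3) hold. There are $t_0,\eta,c$, depending only on the plant, such that every controller of this form is a strategy, and every intervention satisfies
\begin{equation}\label{intest}
\E\int_\theta^{\theta'}\DD\,ds\ge c\,\E\Big[\int_\theta^{\theta'}|w|^2ds+\sup_{[\theta,\theta']}|x|^2\Big]\qquad\text{for all }v\in L^2_{\mathbb F}.
\end{equation}
\end{mylem}

\begin{proof}
Each unit interval contains at most one report. By induction over these intervals, $u$ is square integrable on bounded intervals. By (\ref{stab}),
\[
\E\int_0^T|u|^2ds\le K\eta^3\,\E\int_0^T(|u|^2+|v|^2)ds .
\]
So $u\in L^2_{\mathbb F}$ if $\eta$ is small. Adaptedness and causality are clear.

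Since $F\ne0$, Lemma \ref{PF} allows us to fix $t_0\geq1$ with $e^{t_0\LL}(F^\top F)>0$. Put
\[
\xi=F(\alpha(\theta+t_0))x(\theta+t_0),\qquad f^2=\E|\xi|^2,\qquad b^2=\E\int_\theta^{\theta'}|w|^2ds .
\]
Split $x$ into the critical response to $x(\theta)$ and the response to $w$. By the strong Markov property, $f\ge c(\E|x(\theta)|^2)^{1/2}-Kb$. The usual SDE estimates then give, with $K$ independent of $\eta$,
\begin{equation}\label{supx}
\E\sup_{[\theta,\theta']}|x|^2\le K(f^2+b^2).
\end{equation}
The conditional probability of a switch during the hold is at most $K\eta$. Hence, during the hold, $\E|F(\alpha(s))x(s)-\xi|^2\le K(\eta f^2+b^2)$. Substituting $u=-\eta\xi$ into $\DD$, we get
\[
\E\int_\theta^{\theta'}\DD\,ds\ge cb^2+2\eta^2f^2-K\big(\eta^{5/2}f^2+\eta^{3/2}fb\big)\ge\frac c2b^2+\eta^2f^2
\]
for small $\eta$. Fix such an $\eta$ and use (\ref{supx}).
\end{proof}

Between interventions we use a Poincar\'e inequality with the sharp constant.

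\begin{mylem}\label{wait}
Let (H1)--(H3) hold and $\delta\in(0,1)$. There are $c_\delta,K_\delta>0$ such that the following holds for all large $L$ and all $u,v\in L^2_{\mathbb F}$. If $u=0$ between stopping times $\theta\le\theta'\le\theta+L$, then
\begin{equation}\label{waitest}
\begin{aligned}
\E\int_\theta^{\theta'}\DD\,ds\ge{}&\E\int_\theta^{\theta'}\Big[\frac{(1-\delta)\kappa}{L^2}|v|^2+c_\delta\Big(|w|^2+\frac{|x|^2}{L^2}\Big)\Big]ds\\
&-\frac{K_\delta}L\,\E\big(|x(\theta)|^2+|x(\theta')|^2\big).
\end{aligned}
\end{equation}
\end{mylem}

\begin{proof}
Measure time from $\theta$, and let $r=(1-\delta)^{1/4}$. On $[0,L]$ define
\[
\varphi(s)=\frac{r^2\pi}{\sigma^2L}\tan\Big(\frac{r\pi}L\Big(s-\frac L2\Big)\Big),\qquad Y(s)=\frac{\sigma^2\varphi(s)^2}rY_1+\frac{r^4\kappa}{L^2}\Theta^\top\Theta .
\]
With constants depending on $\delta$, we have $\varphi=O(L^{-1})$, $Y=O(L^{-2})$ and $\dot Y=O(L^{-3})$. Moreover,
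\[
\dot\varphi=\frac{r^3\beta\kappa}{L^2}+\frac{\sigma^2\varphi^2}r,\qquad2\varphi\langle\Gamma x,w\rangle\ge-r|w|_M^2-\frac{\sigma^2\varphi^2}r|x|_{Y_1}^2 .
\]
Put $V=|x|^2_{\varphi H-Y^\sharp}$ and $e=L^{-3}|x|^2+L^{-1}|w|^2$, and note that $L^{-2}|x||w|\le e$. By (\ref{drift}),
\[
\begin{aligned}
\operatorname{drift}V&=(\dot\varphi-[Y])|x|_H^2+|x|_Y^2+2\varphi\langle\Gamma x,w\rangle+O(e)\\
&\ge\frac{(r^3-r^4)\beta\kappa}{L^2}|x|_H^2+\frac{r^4\kappa}{L^2}|\Theta x|^2-r|w|_M^2-K_\delta e .
\end{aligned}
\]
Also $L^{-2}|\Theta x|^2=L^{-2}|v|^2+O(e)$, and $\DD=|w|_M^2$. For large $L$ it follows that
\[
\DD+\operatorname{drift}V\ge(1-\delta)\kappa L^{-2}|v|^2+c_\delta(|w|^2+L^{-2}|x|^2).
\]
Integrate, take expectations, and use $|V|\le K_\delta|x|^2/L$.
\end{proof}

We can now solve Problem (RS). The notation $f\asymp g$ means $cg\le f\le Kg$ for small $\mu$.

\begin{mythm}\label{main}
Let (H1)--(H3) hold, with $\kappa$ given by (\ref{kappa}) and $\hh$ by Proposition \ref{entropy}. As $\mu\downarrow0$,
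\[
\eps_d(\mu)\sim\kappa\mu^2,\qquad\eps_b(\mu)\asymp\mu,
\]
and
\[
\eps_a(\mu)\sim\frac{\kappa\hh^2}{\log^2(1/\mu)}\quad\text{if }\hh>0,\qquad\qquad\eps_a(\mu)\asymp\mu\quad\text{if }\hh=0 .
\]
In each case the lower bound is attained with the sample-and-hold control (\ref{hold}).
\end{mythm}

\begin{proof}
Theorem \ref{upper} gives the upper bounds. By (\ref{diss}), a schedule satisfies $\eps(\tau)\ge\eps$ as soon as
\begin{equation}\label{goal}
\E\int_0^\infty\DD\,ds\ge\eps\|v\|^2\qquad\text{for all }v\in L^2_{\mathbb F}.
\end{equation}
Each construction divides time into interventions and waiting intervals. Let $\mathcal W$ be the union of the waiting intervals.

\emph{Deterministic schedules.} Alternate waiting intervals of length $L=1/\mu$ with interventions, and add up (\ref{intest}) and (\ref{waitest}). For large $L$, the right side of (\ref{intest}) dominates the sum of $\kappa L^{-2}\E\int_\theta^{\theta'}|v|^2ds$ and the two adjacent boundary terms of (\ref{waitest}). Since $x(0)=0$, we obtain (\ref{goal}) with $\eps=(1-\delta)\kappa\mu^2$.

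\emph{Blind schedules.} Let $\mathbb B$ be generated by a Poisson process of rate $\mu\le1$. Start an intervention at each of its points that falls outside the earlier interventions, and call these times $\theta_k$. The schedule is blind and has rate at most $\mu$. Since $x$ is continuous, the compensation formula gives
\[
\sum_k\E|x(\theta_k)|^2=\mu\,\E\int_{\mathcal W}|x|^2ds .
\]
Using (\ref{intest}), and $\DD=|w|_M^2$ on $\mathcal W$, we get
\[
\E\int_0^\infty\DD\,ds\ge c(\|w\|^2+\mu\|x\|^2)\ge c\mu\|v\|^2 .
\]
This also settles the case $\hh=0$, because $\eps_a\ge\eps_b$.

\emph{Adapted schedules with $\hh>0$.} Fix $0<\delta<\min(1,\hh/2)$ and an integer $q$, to be chosen depending on $\delta$. Put
\[
\ell=\Big\lceil\frac{\log(1/\mu)}{q(\hh-2\delta)}\Big\rceil,\qquad L=q\ell .
\]
A waiting interval consists of consecutive blocks of length $\ell$. On each block the controller solves (\ref{Psi}), starting from $I$. It \emph{flags} the block if the final trace exceeds $e^{(\hh-\delta)\ell}$. After an unflagged block, a new waiting interval begins. After $q$ flagged blocks in one waiting interval, an intervention takes place, and then a new waiting interval begins.

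We first check the rate. Since $\E_jS(\ell)\le K$, a block is flagged with conditional probability at most $Ke^{-(\hh-\delta)\ell}$. At most $1+T/\ell$ waiting intervals begin in $[0,T]$. For small $\mu$, the rate is therefore at most
\[
K^qe^{-(\hh-\delta)L}\le e^{-(\hh-2\delta)L}\le\mu .
\]

Every waiting interval has length at most $L$. Add up (\ref{intest}) and (\ref{waitest}) as in the deterministic case. The only terms not yet absorbed are the boundary terms at the ends of unflagged blocks, and each of them occurs twice.

Consider a block $[\theta,\theta+\ell]$, and put $b^2=\E\int_\theta^{\theta+\ell}|w|^2ds$. Write $x=x'+x''$, where $x'$ solves the critical system from $x(\theta)$. By (\ref{drift}),
\[
\frac d{ds}\E|x''(\theta+s)|_H^2\le\ell^{-1}\E|x''(\theta+s)|_H^2+K\ell\,\E|w(\theta+s)|^2 .
\]
Gronwall's inequality gives $\E|x''(\theta+s)|^2\le K\ell b^2$ for $s\le\ell$. Since $\E|x'(\theta+s)|_H^2$ is constant, averaging over the block yields
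\[
\E|x(\theta)|^2\le K\Big(\frac1\ell\E\int_\theta^{\theta+\ell}|x|^2ds+\ell b^2\Big).
\]
Unflagged blocks carry almost none of the energy of $x'$. Indeed, Proposition \ref{entropy}(i) gives
\[
\iota_\ell:=\max_j\E_j\big[S(\ell)\one_{\{S(\ell)\le e^{(\hh-\delta)\ell}\}}\big]\le K\,\Q\big(S(\ell)\le e^{(\hh-\delta)\ell}\big)\longrightarrow0,
\]
and the strong Markov property gives $\E[\one_{\rm unflagged}|x'(\theta+\ell)|^2]\le\iota_\ell\E|x(\theta)|^2$. Combining these estimates,
\[
\E\big[\one_{\rm unflagged}|x(\theta+\ell)|^2\big]\le K\,\E\int_\theta^{\theta+\ell}\Big(\frac{\iota_\ell}\ell|x|^2+\ell|w|^2\Big)ds .
\]
Sum over all blocks and multiply by $2K_\delta/L$. The remaining boundary terms total at most
\[
2KK_\delta\,\E\int_{\mathcal W}\Big(q\,\iota_\ell\frac{|x|^2}{L^2}+\frac{|w|^2}q\Big)ds .
\]
Choose $q\ge2KK_\delta/c_\delta$. For small $\mu$ we also have $2KK_\delta q\iota_\ell\le c_\delta$. The $c_\delta$-term of (\ref{waitest}) then absorbs this total, and (\ref{goal}) holds with
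\[
\eps=\frac{(1-\delta)\kappa}{L^2}\sim\frac{(1-\delta)\kappa(\hh-2\delta)^2}{\log^2(1/\mu)} .
\]
Letting $\delta\downarrow0$ finishes the proof.
\end{proof}

\begin{Remark}\rm
Inverting the three asymptotics gives the mean spacings stated in the Introduction. There is no conflict with \cite{Mirkin,AH1,AH2}, where the gain must hold along every trajectory. Here the gain is a ratio of expectations, as in \cite{XS}, and the disturbance cannot foresee the noise or the randomization.
\end{Remark}

\section{A numerical example}

We borrow the bear and bull market generator of \cite{XS}, but use a stable scalar plant:
\[
\Lambda=\begin{pmatrix}-1&1\\2&-2\end{pmatrix},\qquad dx=\Big[\Big(a_\alpha-\frac{\nu^2+\bar\nu^2}2\Big)x+u+v\Big]ds+\nu x\,dW+\bar\nu x\,d\Wb .
\]
Let $(a_1,a_2)=(-\frac32,-\frac12)$ and $|z|^2=Q_\alpha x^2+u^2$, with $(Q_1,Q_2)=(2,0)$. Then $\LL_0=\Lambda-\operatorname{diag}(3,1)$ is Hurwitz. Equation (\ref{ric}) holds with $\gamma_*=1$ and $\Pi=\Theta=M=1$ in both regimes, and $F=1$. The operator $\LL=\Lambda+\operatorname{diag}(-1,1)$ has eigenvalues $0$ and $-3$. So (H1)--(H3) hold, and
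\[
H=(1,2),\qquad Z=(\tfrac13,\tfrac13),\qquad\sigma^2=\tfrac53,\qquad\beta=\tfrac23,\qquad\kappa=\tfrac9{10}\pi^2 .
\]
The statistic that triggers the reports is
\[
\log S(t)=\int_0^t\big(\one_{\{\alpha=2\}}-\one_{\{\alpha=1\}}\big)ds+2\nu W(t)-2\nu^2t .
\]
The chain spends one third of its time in the bull regime $2$. Under $\Q$ this fraction is $H(2)Z(2)=\frac23$, and $W$ has drift $2\nu$ by Girsanov's theorem. Hence
\[
\hh=\tfrac13+2\nu^2 .
\]
The hidden volatility $\bar\nu$ does not enter. For $\nu=0$, the rule requests a report only after a long spell in which bull periods predominate.

The table lists the leading terms of the optimal mean spacing. They are asymptotic values, not certified bounds at these values of $\eps$.
\begin{center}
\begin{tabular}{lccc}
\hline
Reduction $\eps$ of the squared gain&$10^{-1}$&$10^{-2}$&$10^{-3}$\\
\hline
Spacing, deterministic schedules&9.4&29.8&94.2\\
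Logarithm of spacing, adapted schedules, $\nu=0$&3.1&9.9&31.4\\
Logarithm of spacing, adapted schedules, $\nu=\frac12$&7.9&24.8&78.5\\
\hline
\end{tabular}
\end{center}
With a single regime, $a=-1$ and $Q=1$, the same computation gives $\kappa=\pi^2$ and $\hh=2\nu^2$. Thus both alternatives of Theorem \ref{main} occur.

\section{Conclusions}

For stable time-invariant plants satisfying (H1)--(H3), observing $W$ and $\alpha$ alone does not lower the $H_\infty$ level. These signals can nevertheless tell the controller when to ask for the state. If $\hh>0$, they raise the benefit of reports at a low rate $\mu$ to $\kappa\hh^2/\log^2(1/\mu)$, compared with $\kappa\mu^2$ for deterministic timing and order $\mu$ for blind randomization.

We have not determined the sharp constant in the two cases of order $\mu$. Our results also leave open the optimal schedule at a fixed rate, as well as reducible critical systems and unstable plants.

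\end{document}
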